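# THE RELAXED NEWTON'S METHOD CONVERGES ALMOST EVERYWHERE FOR EVERY POLYNOMIAL IN ONE VARIABLE AND MOST SMALL PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global convergence of Newton's method with a constant real relaxation parameter $\lambda$. For every nonconstant complex polynomial $p$ in one variable we find a set of parameters, depending on $p$ and of density one at $\lambda=0$, for which the method converges to a root from all starting points outside a set of Hausdorff dimension less than two. If $p$ is real and has a real root, the same parameters give convergence from almost every real starting point. This is an analogue of Barna's theorem in which nonreal roots are allowed. Examples show that exceptional parameters can accumulate at zero, and that a polynomial system in two variables may have no good parameter at all.

*2020 Mathematics Subject Classification.* 65H04, 37F10, 37F44.

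*Key words and phrases.* Relaxed Newton's method, global convergence, Barna's theorem, Fatou coordinates, parameter exclusion.

## 1. Introduction

The standard way to approximate a root of a polynomial $p$ is Newton's method,

$$z_{n+1}=z_n-\frac{p(z_n)}{p'(z_n)},\qquad n\ge0. \tag{1}$$

Local and semilocal theorems guarantee its convergence from a good starting point. The classical result about arbitrary starting points is due to Barna [2].

**Theorem 1** (Barna's theorem). *If all the roots of a real polynomial are real and simple, then (1) converges to a root for almost every $z_0\in\mathbb R$.*

This fails when there are nonreal roots. For $p(z)=z^3-2z+2$, the cycle $\{0,1\}$ attracts an open set of starting points. The usual remedy is the *relaxed Newton's method*,

$$z_{n+1}=N_\lambda(z_n),\qquad N_\lambda(z)=z-\lambda\frac{p(z)}{p'(z)}. \tag{2}$$

Argyros, Gutiérrez, Magreñán and Romero [1] developed a Kantorovich theory for (2) in Banach spaces, motivated by the fact that a full step can be unsuitable. Their theorems still require a good starting point. Our goal is to decide whether relaxation can remove this requirement:

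*Given a polynomial, is there a constant real $\lambda$ for which (2) converges from almost every starting point?*

Such a parameter has to depend on $p$. Every $\lambda\in(0,2)$ produces extraneous attracting cycles for some polynomial ([7], see also [14], [15]). In degree four or more, no purely iterative rational algorithm is generally convergent [11].

For a fixed $p$, method (2) is Euler's method for the flow

$$\dot z=-p(z)/p'(z), \tag{3}$$

which reaches a root from almost every point. As $\lambda\to0$, the Julia sets of $N_\lambda$ converge to the basin boundaries of (3) [12], and the spherical area of the set of bad starting points tends to zero ([5], [8]). These results leave room for an open set of bad points for every $\lambda$.

Saupe [17] observed that almost everywhere convergence passes from (3) to small steps, in general, only for nondegenerate polynomials. The obstacle is a trajectory of (3) joining two critical points of $p$. For real polynomials this occurs on an open set of coefficients, which contains $z^3-2z+2$. Convergence is also known for special families ([14], [15]), and Sumi [18] obtained it for every polynomial by drawing a new random complex parameter at each step. As far as we know, the question above has remained open.

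We answer it affirmatively. For every nonconstant $p$ we construct a set $\Lambda_p\subset(0,1)$ with

$$\lim_{\varepsilon\to0}\frac{|\Lambda_p\cap(0,\varepsilon)|}{\varepsilon}=1 \tag{4}$$

such that, for $\lambda\in\Lambda_p$, method (2) converges from almost every complex starting point (Theorem 3). If $p$ is real and has a real root, it also converges from almost every real starting point (Theorem 4). Multiple roots and multiple critical points are allowed.

The usual proof of such a statement shows that the critical points of $N_\lambda$ are attracted by the roots. That cannot work here. For $z^4-2z^2+2$ and small $\lambda$, the map $N_\lambda$ has real critical points, while the real line is invariant and contains no root. We show instead that, for most $\lambda$, a critical orbit which does not converge is expanding.

The proof uses parameter exclusion, which goes back to Jakobson [9]. We borrow the binding argument from Benedicks and Carleson [3] and the use of distortion sums from Tsujii [19]. The exclusion has to start at the singular value $\lambda=0$, and no transversality can be assumed. We obtain transversality from limit maps of the kind introduced by Lavaurs [10], together with covering properties of Fatou coordinates that are familiar from the work of Epstein (see [4]).

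The paper is organized as follows. Sections 2 and 3 contain distortion and expansion estimates that are uniform in $\lambda$. Section 4 describes the critical orbits as $\lambda\to0$. Convergence in the plane is proved in Section 5, and convergence on the real line in Section 6. Section 7 gives two examples.

## 2. Distortion estimates for the relaxed Newton's method

Put $t=1/\lambda$, $v=p/p'$ and $f=f_t=N_\lambda$. We call the finite poles of $v$ *saddles*, and denote their set by $\mathcal C$. If $\mathcal C$ is empty, then $f$ is an affine contraction and we take $\Lambda_p=(0,1)$. So we assume $\mathcal C\neq\emptyset$.

Throughout, $t$ is large. The letter $C$ denotes constants that depend only on $p$ and may change from line to line. The symbol $\asymp$ means equality up to such a factor.

At a saddle $c$ we have $\log(p(z)/p(c))\sim((z-c)/a_c)^m$ for some $m=m_c\geq2$ and $a_c\neq0$. We use the coordinate $w=w_c$ given by

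$$z=c+a_c\lambda^{1/m}w.$$

In it, $f$ becomes $w-(1+O(\lambda^{1/m}w))/(mw^{m-1})$. As $t\to\infty$, this converges locally uniformly on $\mathbb C\setminus\{0\}$ to

$$g(w)=w-\frac1{mw^{m-1}}. \tag{5}$$

The map $g$ has $m$ simple critical points, given by $w^m=-(m-1)/m$. They produce $m$ critical points $\kappa(t)$ of $f$, which we call *free*. These points and their images depend holomorphically on $t$ and move with speed $O(\lambda^{1+1/m})$.

The degree of $f$ is $1+\sum(m_c-1)$. Hence its only other critical points are the saddles with $m_c\ge3$. Every saddle is mapped to the repelling fixed point $\infty$.

For a large constant $R$, define

$$Z_c=\{|w_c|^{m_c}\le R\},\qquad Z=\bigcup_c Z_c,\qquad U=\{|p|<\tfrac12\min_c|p(c)|\},\qquad H=t\log|p|.$$

We call $Z_c$ a *zone* and $H$ the *height*. On $Z_c$ we have $|H-H(c)|\le2R$.

**Lemma 1.** *If $R$ is large enough, the following statements hold.*

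(a) *$H(f(z))\le H(z)-\frac12$ for $z\notin Z$. Hence $f(U)\subset U$, and an orbit that remains in $\mathbb C\setminus Z$ converges to a root.*

(b) *Let $z_j=f^j(z_0)$, with $z_0,\dots,z_{n-1}\notin Z\cup U$. Then $|(f^n)'(z_0)|\asymp|v(z_n)/v(z_0)|$. If $h,s\in\mathbb C$, $|s|\le1$, and $X=|h|+n\lambda|s|$ is small enough, then*

$$|f_{t+s}^j(z_0+\lambda v(z_0)h)-z_j|\le CX\lambda|v(z_j)|,\qquad 0\le j\le n.$$

*Proof.* In this proof the constants do not depend on $R$. Let

$$\chi=\lambda+\max_c|w_c|^{-m_c},\qquad e=\frac{\chi^2}{(1+|z|)^2}.$$

The expansions of $v$ at the saddles and at infinity give

$$\lambda|v(z)|\le C\chi(z)\operatorname{dist}(z,\mathcal C). \tag{6}$$

For $z\notin Z$ and $|z'-z|\le2\lambda|v(z)|$, they also give $\lambda|v'(z')|\le C\chi(z)$ and $\lambda^2|v(z)v''(z')|\le Ce(z)$. Integrating $1/v$ from $z$ to $f(z)$, we obtain $H(f(z))-H(z)=-1+O(\chi)$. This proves (a), since the roots are attracting fixed points.

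By Taylor's formula,

$$v(f(z))=v(z)\,(1-\lambda v'(z)+O(e)).$$

For $|h|\le1$ we have in the same way

$$f_{t+s}(z+\lambda v(z)h)-f(z)=\lambda v(z)\,[\,h(1-\lambda v'(z)+O(e))+O(\lambda|s|)\,].$$

So one step replaces $h$ by $h(1+O(e))+O(\lambda|s|)$. Outside $Z\cup U$ we have

$$e\le C\sum_c(R+|H-H(c)|)^{-2}.$$

By (a), this implies $\sum_{j<n}e(z_j)\le C/R$, and (b) follows. $\square$

We now fix $R$. We measure lengths in the unit

$$\sigma(z)=|a_c|\lambda^{1/m_c}\quad(z\in Z_c),\qquad \sigma(z)=\lambda|v(z)|\quad(z\notin Z).$$

For $z$ in or near a zone, $d(z)$ denotes the minimum of $1$ and the $w$-distance from $z$ to the free critical points of that zone.

A *visit* of an orbit is a time at which it lies in $Z$; we use the same word for the corresponding point. A *block* is an orbit segment $z_0,\dots,z_n$, with $n\ge1$, such that

$$z_0\in Z\setminus\mathcal C,\qquad z_1,\dots,z_{n-1}\notin Z,\qquad z_n\notin U.$$

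In particular, two consecutive visits bound a block. The *multiplier* of a block is

$$J=|(f^n)'(z_0)|\,\sigma(z_0)/\sigma(z_n).$$

**Lemma 2.** *Consider a block whose first point $z_0\in Z_c$ has coordinate $w$.*

(a) *$J\ge d(z_0)/(C|w|)$. If $|w|\ge\eta>0$, then $J\le C_\eta d(z_0)$.*

(b) *$|z_j|\le C|w|^{1-m}$ for all $j$, and $n\le Ct\log(2+1/|w|)$.*

(c) *If $X=(1+J)(|h|+|s|)$ is small enough, then*

$$|f^j_{t+s}(z_0+\sigma(z_0)h)-z_j|\le CX\sigma(z_j)\le\sigma(z_j),\qquad 0\le j\le n.$$

*Writing the last point as $z_n+\sigma(z_n)G(h,s)$, we have $|G_h(0,0)|=J$ and*

$$|G(h,s)-G_h(0,0)h|\le C(1+J)^2|h|^2+C(1+J)|s|. \tag{7}$$

*Proof.* If $n>1$ and $z_n\in Z$, then (6) shows that $z_n$ is near the boundary of its zone. Thus $\sigma(z_n)\asymp\lambda|v(z_n)|$. By Lemma 1, in all cases

$$J\asymp|f'(z_0)|\,\sigma(z_0)/\sigma(z_1).$$

If $|w|\ge\eta$, the first step is close to $g$ and $\sigma(z_1)\asymp\sigma(z_0)$, with constants depending on $\eta$. This gives (a), and also the first estimate of (c) for $j=1$.

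Now let $|w|<\eta$, with $\eta$ small and fixed. Then

$$|f'(z_0)|\sigma(z_0)\asymp|z_1-c|/|w|,$$

while $\sigma(z_1)\le C|z_1-c|$ by (6). This gives (a). Moreover, for $|h|\le|w|/2$,

$$|f_{t+s}(z_0+\sigma(z_0)h)-z_1|\le C|z_1-c|\,(|h|/|w|+\lambda|s|)\le CX\sigma(z_1).$$

In both cases $|z_1|\le C|w|^{1-m}$, so (b) follows from Lemma 1(a). In particular, $n\lambda\le C(1+J)$. Lemma 1(b) now carries the estimate for $j=1$ to the end of the block. Finally, (7) follows from Cauchy's inequalities. $\square$

For consecutive visits $y_1,y_2,\dots$ of an orbit, let $J_k$ be the multiplier of the block from $y_k$ to $y_{k+1}$. We write

$$d_k=d(y_k),\qquad D_k=J_1\cdots J_{k-1},\qquad A_k=\sum_{i<k}D_i(J_i+J_i^{-1}).$$

Note that $D_1=1$, and that $A_k\geq D_k$ for $k\ge2$.

**Lemma 3.** *There is $\theta>0$ with the following property. Let $\nu\geq2$, $D_\nu\ne0$ and $h,s\in\mathbb C$. Put $B=|h|+|s|\sum_{k\le\nu}D_k^{-1}$, and suppose that $BA_\nu\le\theta$.*

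*Then the $f_{t+s}$-orbit of $y_1+\sigma(y_1)h$ stays within distance $\sigma$ of the orbit of $y_1$ up to the time of $y_\nu$. At the time of $y_k$ its position is $y_k+\sigma(y_k)h_k$, where $|h_k|\le CBD_k$. Moreover:*

(a) *If $s=0$, then $\partial h_k/\partial h$ differs by at most $D_k/2$ from its value at $h=0$, which has modulus $D_k$.*

(b) *If $s$ is real and the second orbit has $\nu'$ visits during this time, then $\nu'+1\asymp\nu$.*

*Proof.* Put $x_k=|h_k|/D_k$. As long as Lemma 2 applies, (7) gives

$$x_{k+1}\le x_k\bigl(1+Cx_kD_k(J_k+J_k^{-1})\bigr)+C|s|(D_k^{-1}+D_{k+1}^{-1}).$$

For small $\theta$, induction yields $x_k\le CB$. It also yields $(1+J_k)(|h_k|+|s|)\le CBA_\nu$, so Lemma 2 applies at the next step. After decreasing $\theta$, (a) follows from Cauchy's inequalities.

Whenever one of the two orbits lies in $Z_c$, the other has bounded coordinate $w_c$, by (6). Its height is therefore within $C$ of that of $c$. By Lemma 1(a), this happens at most $C$ times during any stretch that the latter orbit spends outside $Z$. This proves (b). $\square$

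## 3. Expansion along the critical orbits

A block from $Z_c$ to $Z_{c'}$ is a *jump* if $c'\neq c$ and $|p(c')|\ge|p(c)|$. A visit is a *pass* if $d<\varepsilon_0$, where the small constant $\varepsilon_0$ is chosen in the next proof. The block starting at a pass has length one, and its multiplier is $\asymp d$.

**Lemma 4.** *There is $\gamma>0$ such that every jump has multiplier at least $t^\gamma$ and the following holds. If there are $\ell$ jumps between the visits $y_1$ and $y_\nu$ of an orbit, then there are at most $C(\ell+1)$ passes among $y_1,\dots,y_\nu$, and*

$$D_\nu\ge C^{-1}e^{\gamma\nu}\,t^{\gamma\ell}\prod_{k<\nu,\ d_k<\varepsilon_0}d_k. \tag{8}$$

*Proof.* Consider a jump $z_0,\dots,z_n$ starting in $Z_c$. If $|z_1-c|\le\eta$, comparison of heights gives $n\le C\eta^2t+C$. On the other hand, by (6), crossing a fixed annulus around $c$ takes at least $t/C$ steps. Hence $|z_1-c|\geq1/C$. It follows that $|w|\le C\lambda^{1/(m(m-1))}$, and Lemma 2(a) gives $J\ge t^{2\gamma}$ for small $\gamma$.

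Next let

$$\Gamma=\{w: w^m\in(-\infty,-(m-1)/m]\},\qquad \Omega=\mathbb C\setminus\Gamma.$$

The map $g$ sends each ray of $\Gamma$ into itself and decreases $w^m$ there by at least $1$. Its critical values lie in $\Gamma\cup\{\infty\}$. Thus $g^n:g^{-n}(\Omega)\to\Omega$ is a covering, and $g^{-n}(\Omega)\subset\Omega\setminus\{0\}$. So $g^n$ strictly expands the hyperbolic metric of $\Omega$ on $g^{-n}(\Omega)$.

Let

$$Y=\{|w|^m\le R,\ \operatorname{dist}(w,\Gamma)\ge2\varepsilon_0\}.$$

This is a compact subset of $\Omega$, and it contains no pass. Fix an integer $L>4R$. If $\varepsilon_0$ is small, an orbit starting in $Z_c\setminus Y$ has left the zone after $L$ steps, with height below $H(c)-3R$. Its next visit, if there is one, is to another zone. Therefore, in a maximal run of consecutive visits to one zone, all but the last $L$ lie in $Y$.

A block from $Y$ to $Y$ expands the hyperbolic metric by a uniform factor greater than one. For small $|w|$ this follows from Lemma 2(a). For the remaining $w$, the block has bounded length by Lemma 1(a), and the claim follows by compactness from the expansion of $g^n$.

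Every other block has $J\ge d/C$. There are at most $C(\ell+1)$ runs, because a change of zone which is not a jump lowers $|p(c)|$. This bounds the number of passes. Multiplying the estimates, we obtain (8), since the factor $C^{-\ell}$ is absorbed by $t^{\gamma\ell}$. $\square$

From now on, $y_1,y_2,\dots$ are the visits of the orbit of a free critical point $\kappa$, with $y_1=f(\kappa)$ at time $1$. We fix $\delta\in(0,\varepsilon_0)$. The letter $K$ denotes constants that depend only on $p$ and $\delta$, and $t$ is large in terms of $\delta$.

**Lemma 5.** *Suppose that all visits of all free critical orbits at times $1,\dots,n-1$ satisfy*

$$d_k\ge\delta k^{-3}. \tag{9}$$

*Let $y_\nu$ be a visit of one of these orbits at a time at most $n$. Then*

$$D_\nu\ge e^{\sqrt\nu}/K,\qquad A_\nu\le K\nu^6D_\nu. \tag{10}$$

*Furthermore, the inequality*

$$A_k\le K(\log 2k)^{12}D_k \tag{11}$$

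*holds for some $k\in[\nu-K(\log2\nu)^2,\nu]$. It holds for $k=\nu$ if $d_\nu<\delta\nu^{-3}$.*

*Proof.* By (8) and (9),

$$D_\nu\ge C^{-1}e^{\gamma\nu}t^{\gamma\ell}(\delta\nu^{-3})^{C(\ell+1)}.$$

So there is $K_0\geq1$ such that, for any given $\nu_0$, we have $D_\nu\ge e^{\sqrt\nu}/K_0$ for $\nu\le\nu_0$ once $t$ is large. We prove this bound for all $\nu$ by induction on the time of the visit, simultaneously for all free critical points. Until $\nu_0$ is chosen, the constants $K$ do not depend on it.

*Step 1: the orbit after a pass.* Let $y_j$, with $j<\nu$, be a pass near the free critical point $\kappa'$. Put

$$\varepsilon=d_j,\qquad \Delta_i=\varepsilon^2D_i/D_{j+1}\quad(i>j).$$

Then $D_i/D_j\asymp\Delta_i/\varepsilon$. For a small constant $\theta_1$, let $k$ be the first index in $(j,\nu)$ with

$$\Delta_k(J_k+J_k^{-1})\ge\theta_1(k-j)^{-2}.$$

If there is no such index, let $k=\nu$. Put $q=k-j$.

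The $w$-distance from $f(\kappa')$ to $y_{j+1}$ is at most $C\varepsilon^2$. By the choice of $k$, Lemma 3 applies from $y_{j+1}$ to $y_k$. So, for $j<i\le k$, the orbit of $\kappa'$ is at $w$-distance at most $C\Delta_i$ from $y_i$. It has then made $\asymp i-j$ visits, and its derivative from $f(\kappa')$, in the units $\sigma$, is $\asymp\Delta_i/\varepsilon^2$.

These visits of $\kappa'$ occur at earlier times than $y_\nu$. We may thus use the induction hypothesis for them, and Lemma 2(a) with (9) for a possible unfinished block. We obtain

$$\varepsilon^2e^{\sqrt{i-j}/C}/K\le\Delta_i\le1,\qquad j<i\le k, \tag{12}$$

where the upper bound comes from the choice of $k$. In particular,

$$q\le K\log^2(1/\varepsilon)\le K(\log2j)^2.$$

Applying (9) to the orbit of $\kappa'$, we also get

$$d_k+C\Delta_k\ge q^{-3}/K. \tag{13}$$

Let $k^*=k+1$ if $k<\nu$ and $J_k\ge1$, and let $k^*=k$ otherwise. We call $[j,k^*)$ the *bound segment* of the pass. We claim that

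$$\Delta_{k^*}\ge q^{-6}/K \tag{14}$$

in each of the following cases, in which the segment is called *complete*.

* If $k<\nu$ and $J_k\ge1$, then $\Delta_{k^*}=\Delta_kJ_k\ge\theta_1q^{-2}/2$.
* If $k<\nu$ and $J_k<1$, then $d_k\le CJ_k\le Cq^2\Delta_k$, and we use (13).
* If $k=\nu>\nu_0$ and $d_\nu<\delta\nu^{-3}$, then $d_k$ is negligible in (13) for large $\nu_0$, because $q\le K(\log2\nu)^2$.

For a complete segment, (14) gives $D_{k^*}/D_j\ge\varepsilon^{-1/2}/K$.

Suppose that a complete segment contains a jump, starting at $y_i$. Then $\Delta_{i+1}\ge t^\gamma\varepsilon^2/K$ by (12). If $i<k$, this forces $\varepsilon^{-2}\ge t^\gamma/K$. If $i=k$, it gives $D_{k^*}/D_j\ge t^\gamma\varepsilon/K$. Combining either conclusion with the preceding bound, we get

$$D_{k^*}/D_j\ge t^{\gamma/4}/K.$$

Finally, for every bound segment, the choice of $k$ gives

$$A_{k^*}-A_j\le(2+C/\Delta_{k^*})D_{k^*}. \tag{15}$$

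*Step 2: the whole orbit.* Going from left to right, split $[1,\nu)$ into *pieces*. At a pass we take its bound segment, and at any other visit we take a single block. Single blocks count as complete. Each piece has length at most $K(\log2\nu)^2$, and only the last one can be incomplete.

Let $[a,b)$ consist of $P$ complete pieces, $\ell$ of which contain a jump. By Lemma 4, at most $C(\ell+1)$ of these pieces are bound segments. We apply Step 1 to them and (8) to the stretches between them. For large $t$ this gives

$$D_b/D_a\ge K^{-(\ell+1)}e^{\gamma P}t^{\gamma\ell/4}\ge e^{\gamma P}/K. \tag{16}$$

An incomplete last piece $[j,\nu)$ satisfies, by (12) and (9),

$$\Delta_\nu\ge\nu^{-6}/K,\qquad D_\nu/D_j\ge\nu^{-3}/K. \tag{17}$$

Therefore

$$D_\nu\ge K^{-1}\nu^{-3}\exp\Bigl(\frac{\nu-1}{K(\log2\nu)^2}\Bigr).$$

This exceeds $e^{\sqrt\nu}$ for $\nu>\nu_0$ if $\nu_0$ is large, which closes the induction.

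A complete piece $[a,b)$ contributes at most $K(\log2b)^{12}D_b$ to $A_b$. This follows from (14) and (15) for a bound segment, and from $J_a\ge1/C$ for a single block. Summing with the help of (16), we see that (11) holds at the end of every complete piece. It also holds for $k=1$. This proves the assertions about (11), except possibly the last one when $\nu\le\nu_0$.

Together with (15) and (17), it also gives $A_\nu\le K\nu^6D_\nu$. That bound covers the case $\nu\le\nu_0$ after increasing $K$. $\square$

## 4. The critical orbits as the parameter tends to zero

The map (5) has a parabolic fixed point at infinity. Its attracting directions are given by $w^m<0$ and its repelling directions by $w^m>0$. With $\zeta=w^m$ and $\beta=(m-1)/(2m)$, it acts by

$$\zeta\mapsto\zeta-1+\beta/\zeta+O(\zeta^{-2}).$$

We recall the standard facts about Fatou coordinates (see [13, §10] and [4]).

The parabolic basin $\mathcal B$ is the disjoint union of open sets $\mathcal B_a$, one for each attracting direction $a$. There is a holomorphic function $\Phi:\mathcal B\to\mathbb C$ with $\Phi\circ g=\Phi+1$. It maps a petal in each $\mathcal B_a$ conformally onto a right half-plane, and in this petal

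$$\Phi=-\zeta-\beta\log(-\zeta)+o(1).$$

Each repelling direction has a petal with a coordinate

$$\Phi^-=-\zeta-\beta\log\zeta+o(1)$$

onto a left half-plane. Its inverse extends to a meromorphic function $\Psi$ on $\mathbb C$, with $\Psi(x+1)=g(\Psi(x))$.

One trajectory of (3) leaves the saddle $c$ in each attracting direction. Along it, $p$ moves on the segment from $p(c)$ to $0$. The trajectory either ends at a root or reaches a saddle $c'$ along a repelling direction. In the second case we call the direction *connecting*. We then put $\tau=\log|p(c)/p(c')|>0$, and let $\Psi$ be the function of the direction of arrival.

**Lemma 6.** *Every real sequence $T_i\to\infty$ has a subsequence for which the following holds. Each connecting direction $a$ has associated integers $n_i$ and a number $\alpha\in\mathbb C$. Let $t=T_i+s$, let $(w,s)$ range over a compact subset of $\mathcal B_a\times\mathbb C$, and fix a large integer $l$.*

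*Then, for large $i$, the $f_t$-orbit of $w$ has no visit between the times $l$ and $n_i-l$. Its position at time $n_i-l$, in the coordinate of $c'$, converges uniformly to*

$$\Psi(\Phi(w)-\tau s+\alpha-l).$$

*For a direction that is not connecting, the orbit enters $U$ without any visit after time $l$.*

*Proof.* Let $\psi$ be the inverse branch of $x=\log(p(c)/p(z))$ that maps $(0,\tau)$ onto the trajectory. Since $p$ has finitely many critical values, $\psi$ extends to a thin rectangle $0<\operatorname{Re}x<\tau$, $|\operatorname{Im}x|<\eta$. There $\psi'=-v\circ\psi$ has no zeros and has bounded argument. At the two ends,

$$\log\psi'=-2\beta\log x+\text{const}+o(1),\qquad \log\psi'=-2\beta'\log(\tau-x)+\text{const}+o(1),$$

where $\beta'$ is the constant of $c'$.

Let $\mu=\min(\operatorname{Re}x,\tau-\operatorname{Re}x)$. One step of the method is given by $\psi(x^+)=\psi(x)+\lambda\psi'(x)$. When $|t|\mu$ is large and $|\operatorname{Im}x|<\eta/2$, this gives

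$$x^+=x+\lambda-\tfrac12\lambda^2\psi''(x)/\psi'(x)+O(|\lambda|^3\mu^{-2}).$$

Therefore $\Theta(x)=tx+\frac12\log\psi'(x)$ satisfies

$$\Theta(x^+)=\Theta(x)+1+O((|t|\mu)^{-2}). \tag{18}$$

At time $l$ the orbit is close to $g^l(w)$. It thus has the form $\psi(x)$, with $\operatorname{Re}(tx)\asymp l$ and $\operatorname{Im}(tx)$ bounded. As long as $|t|\mu$ remains large, $\operatorname{Re}(tx)$ increases by about one per step. The errors in (18) then have sum $O(1/\min(|t|\mu))$. By induction, $\operatorname{Im}(tx)$ stays bounded, so the orbit follows the trajectory to its other end without visits.

For a direction that is not connecting, the same argument applies with any $\tau$ such that $\psi(\tau-1)\in U$. This proves the last assertion.

For a connecting direction and bounded $\zeta$, the values of $\Theta$ at the two ends are

$$-\zeta-\beta\log(-\zeta)+\beta\log t+b_0+o(1),\qquad \tau t-\zeta-\beta'\log\zeta+\beta'\log t+b_1+o(1),$$

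with constants $b_0,b_1$. Choose integers $n_i$ and a subsequence such that

$$n_i-\tau T_i+(\beta-\beta')\log T_i+b_0-b_1\longrightarrow\alpha.$$

Now sum (18) between the times $l'$ and $n_i-l'$, where $l'\geq l$. At time $n_i-l'$, the value of $\Phi^-$ equals $\Phi(w)-\tau s+\alpha-l'$ up to an error. The upper limit of this error as $i\to\infty$ tends to zero as $l'\to\infty$.

Since $f^{l'-l}\to g^{l'-l}$, the error at time $n_i-l$ has the same upper limit. That limit is therefore zero. There are finitely many directions, so one subsequence serves for all of them. $\square$

Fix such a subsequence and a free critical point. We describe the limit of its orbit by functions of $s$.

Let $W_1=\mathbb C$, and let $\phi_1$ be the constant function equal to the corresponding critical value of $g$. This value lies in $\mathcal B$. Suppose that $\phi_j$ has been defined on a domain $W_j$. For each component $W_{j+1}$ of $\phi_j^{-1}(\mathcal B_a)$, with $a$ connecting, put

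$$x_{j+1}(s)=\Phi(\phi_j(s))-\tau s+\alpha,\qquad \phi_{j+1}=\Psi\circ x_{j+1}\quad\text{on }W_{j+1}. \tag{19}$$

Each step lowers $|p(c)|$, so the construction has finite depth. It produces countably many functions.

The next lemma shows that the two contributions of $s$ in (19) never cancel identically. This is why no genericity assumption on $p$ is needed.

**Lemma 7.** *None of the functions $\phi_j$ with $j\ge2$ is constant.*

*Proof.* We first prove two facts about continuous paths defined on $[0,1)$. We use repeatedly that a path converges if its cluster set is contained in a finite set.

(I) *If $\omega$ is a path in $\mathcal B$ and $\Phi(\omega)$ converges in $\mathbb C$, then $\omega$ converges in $\mathcal B$.*

Choose $n$ such that $g^n(\omega(0))$ lies in an attracting petal $P$ and the closure of $\Phi(\omega)+n$ lies in $\Phi(P)$. By uniqueness of lifts,

$$g^n(\omega)=(\Phi|_P)^{-1}(\Phi(\omega)+n).$$

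This path converges in $P$. Since $g^n$ has finite fibres, $\omega$ converges to a point of $g^{-n}(P)\subset\mathcal B$.

(II) *If $x$ is a path in $\mathbb C$ and $\Psi(x)$ converges to a point of $\mathcal B$, then $x$ converges in $\mathbb C$.*

Each path $\Psi(x-n)$ converges to an $n$-th preimage of that point. The critical orbits of $g$ tend to infinity, so for large $n$ this preimage is not postcritical. We replace $x$ by $x-n$ and discard an initial part of the path. We may then assume that $\Psi(x)$ lies in a compact subset of a disc $V\subset\mathcal B$ without postcritical points.

The branches of $g^{-k}$ on $V$ that send $\Psi(x)$ to $\Psi(x-k)$ take values in $\mathcal B$, so they form a normal family. At $\Psi(x(0))$ they tend to the omitted value $\infty$. Hence they tend to $\infty$ locally uniformly.

By the flower theorem, for large $k$ the closure of the path $\Psi(x-k)$ lies in the repelling petal. Uniqueness of lifts gives $x-k=\Phi^-(\Psi(x-k))$. Thus $x$ is bounded, and it converges because $\Psi$ has discrete fibres.

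We now prove the lemma. The function $\phi_2$ is nonconstant on $W_2=\mathbb C$. The basin $\mathcal B$ omits $0$, $\infty$ and the zeros of $g$, so Picard's theorem gives $W_3\ne\mathbb C$.

Let $j\ge3$, and take a path in $W_j$ tending to a finite boundary point $s_0$. If $\phi_j$ is constant, then so is $x_j$. Applying (I) and (II) alternately to (19), we find that $\phi_{j-1},\dots,\phi_2$ converge along the path to points of their basins. It follows successively that $s_0\in W_3,\dots,s_0\in W_j$. This contradicts $s_0\in\partial W_j$. $\square$

If the visit $y_k$ occurs at time $n$, we put

$$\xi_k=|\partial_t f_t^n(\kappa(t))|/\sigma(y_k),$$

where $n$ is kept fixed in the derivative. We say that $t$ is *$(\delta,M)$-regular* if every free critical orbit satisfies the following conditions:

(i) its visits $y_k$ with $1\le k\le M$ are not saddles and have $d_k\ge\delta$, and there is no jump between them;

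(ii) if $y_M$ exists, then $\xi_M\ge\delta D_M$.

**Lemma 8.** *Along the subsequence of Lemma 6, all but countably many $s\in[0,1]$ have the following property. There are $\delta>0$ and $M_0$ such that, for each $M\ge M_0$, the parameter $T_i+s$ is $(\delta,M)$-regular for all large $i$.*

*Proof.* We discard every $s$ at which some $\phi_j$, with $j\ge2$, has zero derivative or takes a value in the grand orbit under $g$ of infinity or of a critical point. By Lemma 7, this is a countable set.

Fix any other $s$ and a free critical point, and follow (19) until it stops at some $\phi_j(s)$. By Lemma 6 and the convergence $f\to g$, the visits of the true orbit converge to points on the corresponding $g$-orbits. This holds uniformly for complex parameters near $s$. None of these limit points is critical or zero, and every change of zone lowers $|p(c)|$.

If $\phi_j(s)\in\mathcal B$, its direction is not connecting. The true orbit then has a bounded number of visits, and (i) and (ii) follow.

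Suppose that $\phi_j(s)\notin\mathcal B$, so that $j\ge2$. Its forward orbit stays at a positive distance from the free critical points of $g$, since these lie in the open set $\mathcal B$. It returns infinitely often to $|\zeta|<R/2$, since elsewhere $\operatorname{Re}\zeta$ decreases by at least $1/2$ per step. This gives (i), with $\delta$ independent of $M$.

Fix one such return $g^n(\phi_j(s))$, and let $y_k$ be the corresponding true visit. Its index $k$ is bounded independently of $i$, and so is $D_k$, by Lemma 2(a). Moreover,

$$\xi_k\to|(g^n\circ\phi_j)'(s)|>0.$$

For fixed $M\ge k$, the visit $y_M$ occurs a bounded number of steps later. These steps converge to an iterate of $g$, which does not depend on $s$ and has nonzero derivative at the point in question. Hence

$$\xi_M/D_M=(1+o(1))\,\xi_k/D_k\qquad(i\to\infty).$$

This gives (ii), again with $\delta$ independent of $M$. $\square$

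## 5. Convergence in the complex plane

A $(\delta,M)$-regular parameter is called *$(\delta,M)$-good* if all visits of the free critical orbits satisfy

$$d_k\ge\delta k^{-3},\qquad |w(y_k)|\ge k^{-8}\qquad(k>M). \tag{20}$$

**Lemma 9.** *If $M$ and $T$ are large in terms of $\delta$, then the $(\delta,M)$-regular parameters in $[T,T+1]$ that are not good have measure at most $K/M$.*

*Proof.* Let $t$ be such a parameter. Let $n$ be the first time at which (20) fails for some free critical orbit, say at the visit $y_\nu$ of $\kappa$. Let $\kappa^*$ be the free critical point or saddle that is approached too closely. Lemma 5 applies up to time $n$.

By (7), we have $|\xi_{k+1}-J_k\xi_k|\le C(1+J_k)$. So (10) gives, for large $M$,

$$\frac{\xi_\nu}{D_\nu}\ge\frac{\xi_M}{D_M}-C\sum_{k=M}^{\nu}\frac1{D_k}\ge\frac\delta2.$$

Consider

$$F(s)=\frac{f^n_{t+s}(\kappa(t+s))-\kappa^*(t+s)}{\sigma(y_\nu)}.$$

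Then $|F'(0)|\ge\delta D_\nu/4$. By Lemma 3 and (10), $F$ is holomorphic on a disc $|s|\le1/(KA_\nu)$, where it satisfies $|F(s)-F(0)|\le KD_\nu|s|$. By Cauchy's inequalities, on a smaller disc $|s|\le\rho=1/(K'A_\nu)$ we have

$$\delta D_\nu|s|/8\le|F(s)-F(0)|\le\tfrac12. \tag{21}$$

Put $I(t)=(t-\rho,t+\rho)$.

Fix $\kappa$, $\kappa^*$ and $Q=2^jM$, with $j\geq0$. Let $E_n$ be the set of parameters with these data, with failure time $n$, and with $Q\le\nu<2Q$.

Suppose that $t$ and $t+s\in I(t)$ both belong to $E_n$. If $\kappa^*$ is a free critical point, then (21) gives $|s|\le KQ^{-3}/D_\nu$, and (11) holds for $k=\nu$. If $\kappa^*$ is a saddle, then $|s|\le KQ^{-8}/D_\nu$, and we use (10). In both cases $|s|\le KQ^{-2}\rho$. Therefore

$$|E_n\cap I(t)|\le KQ^{-2}|I(t)|.$$

Besicovitch's covering theorem now gives $|E_n|\le KQ^{-2}|O_n|$, where $O_n=\bigcup_{t\in E_n}I(t)$.

For $t'\in O_n$, the orbit of $\kappa(t')$ has a visit at time $n$, by (21). The index of this visit is at most $CQ$, by Lemma 3(b). Hence each $t'$ belongs to at most $CQ$ of the sets $O_n$. These sets lie in $[T-1,T+2]$, so

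$$\sum_n|E_n|\le K/Q.$$

Summing over $Q$, $\kappa$ and $\kappa^*$ proves the lemma. $\square$

We use the following result of Graczyk and Smirnov [6, Corollary 1.2, Propositions 7.2 and 7.3]; see also [16]. Derivatives and balls are spherical. A point $z$ of the Julia set is *conical* if, for some $r>0$ and infinitely many $n$, the map $f^n$ sends a neighbourhood of $z$ conformally onto $B(f^n(z),r)$.

**Theorem 2** (Graczyk–Smirnov). *Let $f$ be a rational map of degree at least two, without parabolic cycles, whose Julia set $\mathcal J$ is not the whole sphere. Suppose that*

$$\sum_n|(f^n)'(y)|^{-\alpha}<\infty$$

*for every critical value $y\in\mathcal J$ and every $\alpha>0$. Then:*

(a) *$\mathcal J$ has Hausdorff dimension less than two;*

(b) *for some $r>0$, the diameters of the components of $f^{-n}(B(z,r))$, with $z\in\mathcal J$, tend uniformly to zero;*

(c) *the nonconical points of $\mathcal J$ form a set of Hausdorff dimension zero.*

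Let $\Lambda_p$ be the set of all $\lambda=1/t$ such that $t$ is $(\delta,M)$-good for some rational $\delta$ and some $M$, with $M,t\ge K_*(\delta)$. Here $K_*(\delta)$ is large enough for Lemmas 5 and 9 and for the proof of Theorem 4 below. We can now prove the main result.

**Theorem 3.** *Let $p$ be a nonconstant complex polynomial in one variable. Then $\Lambda_p$ has density one at zero, in the sense of (4). For every $\lambda\in\Lambda_p$, the relaxed Newton's method (2) is well defined and converges to a root of $p$ from every starting point outside a closed set of Hausdorff dimension less than two.*

*Proof.* Let $b(T)$ be the measure of the set of $t\in[T,T+1]$ with $1/t\notin\Lambda_p$. Take any sequence $T_i\to\infty$, pass to the subsequence of Lemma 6, and let $\eta>0$.

By Lemma 8 and Fatou's lemma, there is a rational $\delta$ with the following property. For every large $M$, the $(\delta,M)$-regular parameters in $[T_i,T_i+1]$ have measure at least $1-\eta$ for large $i$. Lemma 9 then gives

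$$\limsup_i b(T_i)\le\eta+K/M.$$

Letting $M\to\infty$ and then $\eta\to0$, we conclude that $b(T)\to0$ as $T\to\infty$. Since $|d\lambda|=dt/t^2$, this implies (4).

Now fix $\lambda\in\Lambda_p$. In the rest of the proof, constants may depend on $\lambda$. No free critical orbit meets a saddle. So such an orbit converges to a root if it has finitely many visits.

Suppose that it has infinitely many, and let $y_k$ be its last visit up to time $n$. By Lemma 2(b) and (20), we have $n=O(k\log2k)$, and the modulus of the $n$-th point is bounded by a fixed power of $2k$. Also, $\sigma$ is bounded below outside $U$.

By (10), (20) and Lemma 2(a), the spherical derivative from the critical value to that point is at least $e^{\sqrt k}$ divided by a fixed power of $2k$. It therefore exceeds $\exp(n^{1/3})$ for large $n$. In particular, this critical value lies in $\mathcal J$.

The only other possible critical value is the repelling fixed point $\infty$. Every attracting or parabolic basin contains a critical value, so the roots are the only such cycles. Hence Theorem 2 applies.

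Part (b) of that theorem excludes rotation domains, because the preimages of a small disc inside a cycle of such domains do not shrink. By Sullivan's theorem and the classification of Fatou components [13, §16], the Fatou set is the union of the basins of the roots. Part (a) completes the proof. $\square$

*Remark 1.* The proof uses compactness. It gives no rate in (4), and no explicit element of $\Lambda_p$. It does show that a single parameter, drawn uniformly from $(0,\varepsilon)$ and then kept fixed, succeeds with probability tending to one as $\varepsilon\to0$.

## 6. Convergence on the real line

A set of dimension less than two can contain the whole real line, so real starting points need a further argument.

**Theorem 4.** *Let $p$ be a nonconstant real polynomial with at least one real root, and let $\lambda\in\Lambda_p$. Then (2) converges to a real root of $p$ for almost every $z_0\in\mathbb R$.*

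*Proof.* Let $S=\mathcal J\cap(\mathbb R\cup\{\infty\})$. It suffices to show that $S$ contains no interval. Indeed, every arc of a given length then contains a definite proportion of Fatou points. By Koebe's theorem, no real conical point is a density point of $S$. Theorem 2(c) then gives $|S|=0$.

Suppose that $S$ has a nondegenerate component. This component has a conical point in its interior, so infinitely many of its images have length bounded below. Since $f$ maps components into components, there is a cycle of nondegenerate components.

We first show that this cycle does not contain $\infty$. Otherwise the component $V$ of $\infty$ is nondegenerate and invariant. Let $r$ be a real root. Up to a reflection, $V\cap(r,\infty)=[b,\infty)$ for some $b>r$. Consider the function

$$\frac{p'(x)}{p(x)}-\frac{\lambda}{x-r}.$$

It is continuous on $[b,\infty)$ and positive for large $x$. It has no zero there, since a zero would give $f(x)=r$. So it is positive at $b$. This means that $r<f(b)<b$, which contradicts $f(b)\in V$.

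Thus the cycle consists of compact intervals without saddles. It contains a critical point. Otherwise an iterate of $f$ would be an increasing self-map of one of the intervals, and would have an attracting or parabolic fixed point in $\mathcal J$.

Let $V$ be an interval of the cycle that contains a free critical point $\kappa\in Z_c$. The saddle $c$ is real, and $\kappa$ lies between $c$ and $f(\kappa)$. We have $f(\kappa)\notin V$, since otherwise $V$ would be invariant and would contain a fixed point, that is, a root. So $V$ lies between $c$ and $f(\kappa)$, inside $Z_c$.

The first return of $\kappa$ to $V$ is therefore a visit $y_q$. The orbit of $\kappa$ leaves $Z_c$ along a ray of $\Gamma$. By the proof of Lemma 4, it cannot come back without a jump. Hence $q>M$.

By (20), the $w$-length of $V$ is at least $\delta q^{-3}$. So $f(V)$ contains an interval with endpoint $y_1$ and $w$-length at least $q^{-6}/K$.

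By Lemma 5, at least $q/(K\log^2q)$ indices $k\in[q/2,q]$ satisfy (11). For each of them, since $M$ is large,

$$\theta/A_k\le\theta/D_k\le q^{-6}/K.$$

Lemma 3(a) then shows that the component containing $y_k$ contains an interval at $y_k$ of $w$-length at least

$$\frac{\theta D_k}{2A_k}\ge\frac1{K\log^{12}q}.$$

These components are distinct, because the visits occur within one period of the cycle. The intervals lie at bounded $w$-distance from the saddles, so their total $w$-length is at most $C$. Therefore $q\le K\log^{14}q$. This is impossible for $q>M\geq K_*(\delta)$. $\square$

## 7. Examples

**Example 1. Exceptional parameters accumulate at zero.** The following elementary argument illustrates the obstacle found in [17].

Let $p(z)=z^3-2z+2$ and $c=\sqrt{2/3}$. On $(-c,c)$ we have $N_\lambda(x)>x$, and $N_\lambda(x)\to+\infty$ as $x\to c^-$. For small $\lambda$ there is a free critical point $\kappa(\lambda)\in(-c,c)$ near $-c$. The implicit function theorem gives a continuous $y(\lambda)$, slightly larger than $c$, with $N_\lambda(y(\lambda))=\kappa(\lambda)$.

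Fix any small $\lambda_0$. For this parameter, the orbit of $\kappa$ leaves $(-c,c)$ at some time $n$. Let $(0,\lambda_1)$ be the largest interval of parameters on which the first $n$ iterates stay in $(-c,c)$. Then $0<\lambda_1\le\lambda_0$.

On this interval, $N_\lambda^{n+1}(\kappa(\lambda))$ is continuous. It tends to $-c$ at the left end and to $+\infty$ at the right end. So it equals $y(\lambda)$ for some $\lambda<\lambda_0$. For that parameter, $\kappa$ belongs to a real superattracting cycle.

Consequently, $\Lambda_p$ cannot in general be replaced by an interval $(0,\lambda_0)$ in Theorem 3 or in Theorem 4.

**Example 2. A system with no good parameter.** Put

$$u=\frac{y^2-1}4,\qquad P=1+xu+\frac{x(x-2)}2u^2,$$

and define $F:\mathbb C^2\to\mathbb C^2$ by

$$F(x,y)=\Bigl(P+x^4u^3,\ \ xP+\frac x2u^2+u^3\Bigr).$$

This map is proper. If $x$ is bounded and $u\to\infty$, then $F_2\sim u^3$. If $x\to\infty$ and $F_1$ is bounded, then $xu\to0$, and so $F_2\sim x$. Hence $F$ is onto and has finitely many zeros. For almost every $X_0$, the segment $[F(X_0),0)$ avoids the critical values. So the Newton flow of $F$ converges to a zero from almost every point.

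Now consider $N_\lambda(X)=X-\lambda F'(X)^{-1}F(X)$. At $y=\pm1$ we have

$$F=\begin{pmatrix}1\\x\end{pmatrix},\qquad F'=\begin{pmatrix}0&\pm x/2\\1&\pm x^2/2\end{pmatrix},\qquad (F')^{-1}F=\begin{pmatrix}0\\ \pm2/x\end{pmatrix}.$$

Thus, for every $\lambda\ne0$, the map $N_\lambda$ exchanges $(\lambda,1)$ and $(\lambda,-1)$. At these points,

$$N_\lambda'=(1-\lambda)I\pm2(F')^{-1}\partial_yF'=\begin{pmatrix}1&\pm\lambda/2\\ \pm2/\lambda&1\end{pmatrix}.$$

The product of the two matrices is zero. So, for every constant $\lambda\neq0$, this cycle attracts an open set of starting points. The restriction to one variable in Theorem 3 is therefore essential.
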